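\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\defeq}{\vcentcolon=}
\renewcommand{\S}{\mathrm{S}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\DU}{\mathrm{DU}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\data}{\mathfrak{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{Unbiased Risks for Pairwise Similarities/Dissimilarities\\ and Unlabeled Data via a Single Identity}
\author{Claude}
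\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The risk of a binary classifier can be evaluated without class labels from any two of three sources: similar pairs, dissimilar pairs, and unlabeled points. The two formulas involving dissimilar pairs are the main theorem of Shimada, Bao, Sato, and Sugiyama (2019). Existing derivations either start from the remaining formula or invert a mixing matrix. In this paper, we obtain all three from one scalar identity and the fact that expectations of independent factors multiply. We also give a single short proof of estimation error bounds for all combinations of the three risks. It recovers the original constants under the pointwise independence assumption of the original proof. For actual pairs, one term needs an extra factor of at most $\sqrt2$, and we show by example that the uncorrected bound can fail.
\end{abstract}

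\section{Introduction}
Training a classifier ordinarily calls for a class label on every example. When labels are expensive or sensitive, an annotator may still be able to tell whether two examples share a class. \citet{bao} expressed the classification risk in terms of similar pairs and unlabeled points (SU). The main theorem of \citet[Theorem~1]{shimada} does the same for dissimilar pairs and unlabeled points (DU), and for similar and dissimilar pairs (SD). Their learning method, SDU classification, minimizes a convex combination of the resulting estimators.\footnote{Statements and numbering from these two papers refer to their arXiv versions.}

We know of three routes to these formulas.
(i)~\citet{shimada} take the SU theorem as given and transform it twice, by decomposing the density of a pair.
(ii)~\citet{chiang} describe each of many weakly supervised settings by a contamination matrix, and then undo the contamination.
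(iii)~\citet{dan}, whose argument is the shortest and the closest to ours, regard the similarity label as a noisy class label. They compute its posterior from the class posterior, invert the transition matrix, and apply backward loss correction \citep{natarajan,patrini17}. This gives the SD formula; the two formulas with unlabeled data need a further conversion.

In this paper, we prove one formula for the risk that contains a free sign $T$. Setting $T$ to $-1$, to $+1$, or to the similarity label gives SU, DU, or SD. The proof computes no density or posterior, inverts no matrix, and quotes no earlier result. Its ingredients are familiar. Splitting a loss into a label-free part and a part linear in the label is the loss factorization of \citet{patrini16}, who also applied it to noisy labels. Our use of independence is the observation of \citet{dan} reduced to a first moment. What we add is the arrangement that makes the three formulas one calculation.

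The paper contains the following results.
\begin{itemize}
\item We prove the main theorem of \citet{shimada} at full strength, together with the SU theorem on which it rested (Sec.\,\ref{sec:main}). Their convexity theorem follows from the same identity (Sec.\,\ref{sec:convex}).
\item We bound the estimation errors of SU, DU, SD, and SDU classification by one application of McDiarmid's inequality (Sec.\,\ref{sec:bound}).
\item We derive the original error bounds from ours under the assumption used in their proof, and show that a correction is needed without it (Sec.\,\ref{sec:compare}).
\end{itemize}

\section{Preliminary}
This section fixes the model and the notation, both taken from \citet{shimada}.

\subsection{Problem Setting}
Let $(X,Y)$ be a random labeled example in $\mathcal X\times\{\pm1\}$, where $\mathcal X\subset\R^d$, and let $\pi_\pm\defeq\Pr(Y=\pm1)\in(0,1)$. Given a loss $\ell:\R\times\{\pm1\}\to\R_+$, the risk of $f:\mathcal X\to\R$ is
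\[
R(f)\defeq\E[\ell(f(X),Y)].
\]
Put $m\defeq\E[Y]=\pi_+-\pi_-$ and
\begin{equation}\label{eq:losses}
\cL(z,t)\defeq\frac{\pi_+\ell(z,t)-\pi_-\ell(z,-t)}{m},
\qquad
\tL(z)\defeq\frac{\ell(z,+1)-\ell(z,-1)}{m}.
\end{equation}
For these functions and their expectations to be defined, we assume $m\ne0$ and $\E[\ell(f(X),\pm1)]<\infty$, as the original statement implicitly does.

\subsection{Generation Process of Training Data}\label{sec:data}
Let $(X',Y')$ be an independent copy of $(X,Y)$. The similarity label of the pair is
\[
S\defeq YY'.
\]
Write $\pi_\S$ and $\pi_\D$ for the probabilities of $S=+1$ and $S=-1$, and $p_\S$ and $p_\D$ for the laws of $(X,X')$ conditional on these events. Write $p_\U$ for the law of $X$.

The learner receives three independent i.i.d.\ samples: $\data_\S$ consists of $n_\S$ pairs from $p_\S$, $\data_\D$ of $n_\D$ pairs from $p_\D$, and $\data_\U$ of $n_\U$ points from $p_\U$. If pairs are drawn first and then sorted by $S$, we condition on the counts $n_\S,n_\D\ge1$.

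\section{Proposed Proof}
We first prove the risk representations, and then record two consequences for SDU classification.

\subsection{SU, DU, and SD classification}\label{sec:main}
\begin{theorem}[Theorem~1 of \citealp{shimada}, and Theorem~1 of \citealp{bao}]\label{thm:main}
The risk $R(f)$ equals each of
\begin{align*}
R_\SU(f)&\defeq\pi_\S\,\E_{p_\S}\!\left[\frac{\tL(f(X))+\tL(f(X'))}{2}\right]+\E_{p_\U}[\cL(f(X),-1)],\\
R_\DU(f)&\defeq\pi_\D\,\E_{p_\D}\!\left[-\frac{\tL(f(X))+\tL(f(X'))}{2}\right]+\E_{p_\U}[\cL(f(X),+1)],\\
R_\SD(f)&\defeq\pi_\S\,\E_{p_\S}\!\left[\frac{\cL(f(X),+1)+\cL(f(X'),+1)}{2}\right]\\
&\qquad+\pi_\D\,\E_{p_\D}\!\left[\frac{\cL(f(X),-1)+\cL(f(X'),-1)}{2}\right].
\end{align*}
\end{theorem}

\begin{proof}
Since $\pi_\pm=(1\pm m)/2$, Eq.\,\eqref{eq:losses} gives, for all $z\in\R$ and $y,t\in\{\pm1\}$,
\begin{equation}\label{eq:scalar}
\ell(z,y)-\frac{my}{2}\,\tL(z)
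=\frac{\ell(z,+1)+\ell(z,-1)}{2}
=\cL(z,t)-\frac t2\,\tL(z).
\end{equation}
Take expectations at $(z,y,t)=(f(X),Y,T)$, where $T$ is any random sign. As $Y'$ has mean $m$ and is independent of $(X,Y)$, we may replace $mY$ by $Y'Y=S$ on the left. Hence
\begin{equation}\label{eq:master}
R(f)=\E\left[\cL(f(X),T)+\frac{S-T}{2}\,\tL(f(X))\right].
\end{equation}
For $T=-1$, $T=+1$, and $T=S$, the coefficient $(S-T)/2$ is $\one\{S=+1\}$, $-\one\{S=-1\}$, and $0$. The right side is then $R_\SU(f)$, $R_\DU(f)$, and $R_\SD(f)$, respectively, because by symmetry $X$ and $X'$ have the same law given $S$.
\end{proof}

\subsection{SDU classification}
Fix $\gamma_1,\gamma_2,\gamma_3\ge0$ with sum one. Let $\hat R$ be $\gamma_1R_\SU+\gamma_2R_\DU+\gamma_3R_\SD$ with each expectation replaced by its sample mean. By Theorem~\ref{thm:main}, $\E[\hat R(f)]=R(f)$. Collecting terms by sample gives
\begin{equation}\label{eq:emp}
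\hat R(f)=\sum_{j\in\{\S,\D,\U\}}\frac1{N_j}\sum_{x\text{ in }\data_j}g_j(f(x)).
\end{equation}
Here the inner sum runs over individual points, $(N_\S,N_\D,N_\U)\defeq(2n_\S,2n_\D,n_\U)$, and
\begin{align*}
g_\S&\defeq\pi_\S\bigl(\gamma_3\cL(\cdot,+1)+\gamma_1\tL\bigr),\\
g_\D&\defeq\pi_\D\bigl(\gamma_3\cL(\cdot,-1)-\gamma_2\tL\bigr),\\
g_\U&\defeq\gamma_1\cL(\cdot,-1)+\gamma_2\cL(\cdot,+1).
\end{align*}

\subsection{Convexity of the Objective}\label{sec:convex}
Suppose that $\ell$ is convex in $z$ and $\ell(z,+1)-\ell(z,-1)=-z$. Then $\tL$ is linear, and by Eq.\,\eqref{eq:scalar}, $\cL(\cdot,t)$ differs from $\ell(\cdot,t)$ by a linear function. Every $g_j$ is therefore convex. So is $\hat R$, with or without an L2 penalty, as a function of the parameters of a linear-in-parameter model. This proves Theorem~2 of \citet{shimada} without its differentiability and margin assumptions.

\section{Theoretical Analysis}
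We now bound the estimation error for all choices of $(\gamma_1,\gamma_2,\gamma_3)$ by one argument, and compare the result with the original bounds.\footnote{Theorem~\ref{thm:est} and Proposition~\ref{prop:counter} are proved in Appendix~\ref{app}.}

\subsection{Estimation Error Bounds for SU, DU, SD, and SDU}\label{sec:bound}
Let $f^*$ and $\hat f$ minimize $R$ and $\hat R$ over a class $\F\subset\R^{\mathcal X}$. Suprema over $\F$ are taken to be measurable. Following \citet{shimada}, we assume that for every $n$ and every density $\mu$,
\begin{equation}\label{eq:rad}
\mathfrak R(\F;n,\mu)\defeq\E\left[\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(X_i)\right]\le\frac{C_\F}{\sqrt n},
\end{equation}
where the points $X_i\sim\mu$ and the uniform signs $\sigma_i$ are independent. We also assume that $\ell(\cdot,\pm1)$ is $\rho$-Lipschitz and that $\ell(f(x),\pm1)\le C_\ell$ for all $f\in\F$ and $x\in\mathcal X$.\footnote{\citet{shimada} set $C_\ell=\max_t\ell(C_b,t)$, where $|f|\le C_b$, and use it in their proof as an upper bound on the loss. It is one for every monotone or convex margin loss. We state the required property directly.}

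Each $g_j$ has the form $\alpha\ell(\cdot,+1)+\beta\ell(\cdot,-1)$. By Eq.\,\eqref{eq:losses}, the corresponding values of $|\alpha|+|\beta|$ are
\[
w_\S=\frac{(2\gamma_1+\gamma_3)\pi_\S}{|m|},\quad
w_\D=\frac{(2\gamma_2+\gamma_3)\pi_\D}{|m|},\quad
w_\U=\frac{|\gamma_1\pi_--\gamma_2\pi_+|+|\gamma_1\pi_+-\gamma_2\pi_-|}{|m|}.
\]
Put $\eps_j\defeq w_j/\sqrt{N_j}$.

The original analysis \citep[Appendix~A]{shimada} treats the $2n_\S$ points of $\data_\S$ as i.i.d.\ draws from the marginal of $p_\S$, and likewise for $\data_\D$. We call this the \emph{pointwise model}. It differs from the model of Sec.\,\ref{sec:data}, in which the members of a pair are dependent through their labels. The next theorem covers both.

\begin{theorem}\label{thm:est}
Let $\kappa=2$ in the model of Sec.\,\ref{sec:data} and $\kappa=1$ in the pointwise model. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
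\begin{equation}\label{eq:ours}
R(\hat f)-R(f^*)\le2\sqrt2\,\rho C_\F(\eps_\S+\eps_\D+\eps_\U)
+C_\ell\sqrt{2(\kappa\eps_\S^2+\eps_\D^2+\eps_\U^2)\log\frac1\delta}.
\end{equation}
\end{theorem}

\subsection{Comparison with the Original Bounds}\label{sec:compare}
In our notation, Theorem~4 of \citet{shimada} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:theirs}
R(\hat f)-R(f^*)\le\left(4\rho C_\F+C_\ell\sqrt{2\log\frac c\delta}\right)(\eps_\S+\eps_\D+\eps_\U),
\end{equation}
where $c=12$. Their Theorem~3 asserts this with $c=8$ for SU, DU, and SD classification simultaneously.

\begin{corollary}
Both assertions hold in the pointwise model. In the model of Sec.\,\ref{sec:data}, both hold with $\sqrt2\,\eps_\S$ in place of $\eps_\S$. This replacement is unnecessary whenever $\eps_\S\le2(\eps_\D+\eps_\U)$, and in particular for DU classification.
\end{corollary}
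\begin{proof}
We have $(\kappa\eps_\S^2+\eps_\D^2+\eps_\U^2)^{1/2}\le\sqrt\kappa\,\eps_\S+\eps_\D+\eps_\U$. If $\eps_\S\le2(\eps_\D+\eps_\U)$, we also have $2\eps_\S^2+\eps_\D^2+\eps_\U^2\le(\eps_\S+\eps_\D+\eps_\U)^2$. Thus Eq.\,\eqref{eq:ours} gives each bound with $c=1$, and any three simultaneously with $c=3$.
\end{proof}

For actual pairs, we do not prove Eq.\,\eqref{eq:theirs} in all the remaining cases, because it can be false.

\begin{prop}\label{prop:counter}
Fix $c\ge1$. In the model of Sec.\,\ref{sec:data}, there is an instance of SU classification satisfying the assumptions of Sec.\,\ref{sec:bound}, and a $\delta\in(0,1)$, for which Eq.\,\eqref{eq:theirs} fails with probability greater than $\delta$.
\end{prop}

The case $c=4$ is Theorem~4 of \citet{bao}, so that bound needs a correction too. The convergence rates are unaffected. The conclusion of \citet{shimada} that the DU and SD bounds tend to beat the SU bound also survives, since the enlarged term has its greatest weight in the SU bound.

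\section{Conclusion}
The SU, DU, and SD risks are three choices of the sign $T$ in Eq.\,\eqref{eq:master}, which follows from a scalar identity and the independence of the two examples in a pair. The same identity explains the convexity of the objective. One concentration argument then covers all the estimation error bounds and accounts for the dependence within pairs.

\appendix
\section{Proofs of Theorems}\label{app}

\subsection{Preliminaries}
We use two textbook facts. The first is symmetrization followed by contraction \citep[proof of Theorem~3.3, and Lemma~5.7]{mohri}. If $X_1,\dots,X_n$ are i.i.d.\ with density $\mu$, $g$ is $L$-Lipschitz, and $g\circ\F$ is uniformly bounded, then
\begin{equation}\label{eq:sym}
\E\left[\sup_{f\in\F}\left(\E[g(f(X_1))]-\frac1n\sum_{i=1}^ng(f(X_i))\right)\right]\le2L\,\mathfrak R(\F;n,\mu).
\end{equation}
The second is the inequality of \citet{mcdiarmid}. Let $\Phi$ be a function of independent inputs that changes by at most $c_i$ when only the $i$-th input changes. Then, with probability at least $1-\delta$,
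\begin{equation}\label{eq:mcd}
\Phi\le\E[\Phi]+\sqrt{\frac12\sum_ic_i^2\,\log\frac1\delta}.
\end{equation}
Splitting a dependent sample into i.i.d.\ subsamples, as we do below, is also a standard device \citep{hoeffding,usunier}.

\subsection{Proof of Theorem~\ref{thm:est}}
Let $\Delta\defeq R-\hat R$. Since $\hat R(\hat f)\le\hat R(f^*)$,
\[
R(\hat f)-R(f^*)\le\Phi\defeq\sup_{f\in\F}\Delta(f)-\Delta(f^*).
\]
By the definition of $w_j$, the function $g_j$ is $\rho w_j$-Lipschitz, and the values $g_j(f(x))$ lie in an interval of length $w_jC_\ell$.

We first bound $\E[\Phi]$. The two models have the same one-point marginals, so Theorem~\ref{thm:main} gives $\E[\Delta(f)]=0$ in both, for every fixed $f$. In Eq.\,\eqref{eq:emp}, the average over a sample of pairs is the mean of two averages of i.i.d.\ terms, one over first members and one over second members. Subadditivity of the supremum and Eqs.\,\eqref{eq:sym} and \eqref{eq:rad} give
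\[
\E[\Phi]\le\sum_j\frac{2\rho w_jC_\F}{\sqrt{n_j}}\le2\sqrt2\,\rho C_\F(\eps_\S+\eps_\D+\eps_\U).
\]

Next, changing one point of $\data_j$ changes $\Phi$ by at most $2w_jC_\ell/N_j$. In the pointwise model, every point is an independent input. In the model of Sec.\,\ref{sec:data}, we treat each similar pair as one input. Since $\Phi$ ignores the order within pairs, we may list the positive member of each dissimilar pair first. Its members are then independent draws from the two classes, and count as separate inputs. In either model, $\data_\S$ supplies $N_\S/\kappa$ inputs of $\kappa$ points each, and all other inputs are single points. Therefore
\[
\sum_ic_i^2=4C_\ell^2(\kappa\eps_\S^2+\eps_\D^2+\eps_\U^2),
\]
and Eq.\,\eqref{eq:mcd} gives Eq.\,\eqref{eq:ours}.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}
Let $\pi_+=2/3$, so that $m=1/3$ and $\pi_\S=5/9$. Let $X$ be uniform on $[1,2]$ given $Y=+1$, and on $[-2,-1]$ given $Y=-1$. Take $\F=\{f^*,-f^*\}$ with $f^*=\operatorname{sign}$, and the double hinge loss $\ell(z,t)=\max\{-tz,0,(1-tz)/2\}$. The assumptions hold with $\rho=C_b=C_\ell=C_\F=1$, since $\E|\frac1n\sum_i\sigma_i|\le1/\sqrt n$. Moreover, $R(f^*)=0$ and $R(-f^*)=1$.

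For $z=\pm1$, we have $\tL(z)=-3z$ and $\cL(z,-1)=(1+3z)/2$. Writing $\bar Y_\S$ and $\bar Y_\U$ for the means of the hidden labels in $\data_\S$ and $\data_\U$, we obtain for $\gamma_1=1$
\[
\hat R(f^*)-\hat R(-f^*)=3\left(\bar Y_\U-\tfrac{10}{9}\bar Y_\S\right).
\]
The estimation error is thus $1$ whenever $\bar Y_\U>\frac{10}9\bar Y_\S$.

Let $n_\S=n$ be a multiple of $25$, and set $n_\U=n^2$ and $\delta=e^{-0.08n}$. The number $B$ of positive similar pairs has law $\mathrm{Binomial}(n,0.8)$. Under $\mathrm{Binomial}(n,0.64)$, the value $0.64n$ is the mode and so has probability at least $1/(n+1)$. Multiplying by the likelihood ratio gives
\[
\Pr(B=0.64n)\ge\frac{e^{-nK}}{n+1},\qquad
K=0.64\log\frac{0.64}{0.8}+0.36\log\frac{0.36}{0.2}<0.07.
\]
On this event, $\frac{10}9\bar Y_\S=\frac{14}{45}<\frac13$. Independently, $\bar Y_\U\to\frac13$ in probability. For large $n$, the estimation error therefore equals $1$ with probability at least $e^{-0.07n}/(2n+2)>\delta$. However, the right side of Eq.\,\eqref{eq:theirs} is
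\[
\left(4+\sqrt{2\log c+0.16n}\right)\left(\frac{10}{3\sqrt{2n}}+\frac3n\right)
\longrightarrow\frac{2\sqrt2}{3}<1.
\]

The example also works without conditioning on the counts. If $9n/5$ pairs are drawn and sorted by $S$, then $n$ is the mode of $n_\S$. The failure probability thus loses at most a factor $9n/5+1$, and still exceeds $\delta$ for large $n$.\qed

\end{document}
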